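\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}_\epsilon}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}


\begin{document}
\title[Sharp hypercontractivity in diffusion models]{Sharp Hypercontractivity and Rare Events in Generative Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A diffusion model driven by the exact score, but started from the wrong
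terminal law, generates a reweighting of the data distribution. Liu and
Zuazua computed the weights when the noise parameter $\epsilon$ of the
sampler equals one. For Gaussian initialization, they showed that the
weights tend to one uniformly as the time horizon grows. We ask how large
the weights can be for other values of $\epsilon$.

For $0<\epsilon\leq1$ and data of diameter $D$, we prove that the map from
the terminal density ratio to the limiting weight sends $L^p$ into $L^q$
for all $1<p<q<\infty$, with norm at most $\exp(N_\epsilon(p,q)D^2/T)$,
and we determine the best constant $N_\epsilon(p,q)$. It does not depend on
the dimension. Under Gaussian initialization, it follows that an event of
probability $e^{-L}$ is inflated at most by a factor
$\exp(cL^{(1-\epsilon)/2})$, and that the R\'enyi divergence of order $q$
grows at most like $q^{(1-\epsilon)/(1+\epsilon)}$. Both exponents and both
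constants are optimal. The weights are bounded for all compactly supported
data if and only if $\epsilon\geq1$. The proof combines the matrix Li--Yau
inequality with a coupling run at an auxiliary, time-dependent noise level.
\end{abstract}
\maketitle

\section{Introduction}

A generative model should reproduce the frequencies of the data as well as
their locations. For an unusual class of images or an extreme physical
configuration, the relevant error is a \emph{relative} one. A small total
variation or Wasserstein distance says little about an event whose
probability is smaller still.

In diffusion models~\cite{song}, one error remains even when the score is
exact and time is continuous: generation starts from a Gaussian instead of
the noised data law. Liu and Zuazua~\cite{LZ} studied this situation for a
family of samplers indexed by a noise parameter $\epsilon$. They proved that
the generated laws converge to a measure $a\,u_0$, where $u_0$ is the data
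law, and found the weight $a$ when $\epsilon=1$. Their formula shows that a
long horizon makes $a$ uniformly close to one. Every event, however rare,
is then generated with almost the right frequency.

We ask how much noise this property requires, and what replaces it when the
noise is insufficient. Both answers follow from sharp estimates for the gain
of integrability along the generative equation.

\subsection{Formulation of the problem}
We use the setting of~\cite{LZ}.

\medskip
\noindent\textit{Forward noising process.}
Throughout, $T>0$ and $u_0$ is a probability measure on $\R^d$ whose support
$S$ is compact, of diameter $D$. Its heat flow and score are
\[
 u(t)=G_t*u_0,\qquad s=\nabla\log u,\qquad
 G_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/(4t)}.
\]
We identify densities with the measures they define.

\medskip
\noindent\textit{Backward generative process.}
For $\epsilon>0$, the law of the sampler solves the backward Fokker--Planck
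(FP) equation
\begin{equation}\label{eq:FP}
 \partial_tv+\epsilon\Delta v-(1+\epsilon)\dive(sv)=0
 \quad\text{in }\R^d\times(0,T),\qquad v(T)=v_T.
\end{equation}
The value $\epsilon=1$ gives the time reversal of Brownian motion, and the
limit $\epsilon=0$ gives the probability flow ODE. We write $v_0^*$ for the
limit of $v(t)$ as $t\to0^+$. Our object is the \emph{endpoint operator}
\[
 \K:\quad h_T=\frac{v_T}{u(T)}\ \longmapsto\ a=\frac{dv_0^*}{du_0}.
\]

\subsection{Main results}
There are three main results. None assumes any regularity of the data, and
no constant depends on $d$.

\begin{itemize}
\setlength{\itemsep}{0.7em}
\item \textbf{Sharp hypercontractivity (Theorem~\ref{thm:hyper}).}
For $0<\epsilon\leq1$ and $1<p<q<\infty$,
\[
 \|\K\|_{L^p(u(T))\to L^q(u_0)}
 \leq\exp\Bigl(N_\epsilon(p,q)\frac{D^2}{T}\Bigr).
\]
We find the best constant $N_\epsilon(p,q)$ for every such triple
$(\epsilon,p,q)$.

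\item \textbf{Distortion of rare events
(Theorems~\ref{thm:rare} and~\ref{thm:renyi}).}
Suppose that $|x|\leq R$ on $S$, that $v_T=G_T$, and that $0<\epsilon<1$.
Every event of probability $u_0(A)=e^{-L}$ satisfies
\[
 \log\frac{v_0^*(A)}{u_0(A)}
 \leq2^\epsilon\Bigl(\frac{R^2}{(1+\epsilon)T}\Bigr)^{\frac{1+\epsilon}2}
 L^{\frac{1-\epsilon}2}.
\]
The bound is attained up to a term that stays bounded as $L\to\infty$.
We prove an equally sharp estimate for R\'enyi divergences of high order.

\item \textbf{The threshold $\epsilon=1$ (Theorem~\ref{thm:threshold}).}
For $v_T=G_T$ and $\epsilon\geq1$, one has
$\|\log a\|_{L^\infty(u_0)}=\mathcal O(T^{-(1+\epsilon)/2})$. In contrast,
there is a smooth log-concave data density for which both $a$ and $1/a$ are
unbounded, for every $0<\epsilon<1$ and every $T$.
\end{itemize}

\subsection{Related work and our contribution}
The closest work concerns initialization error, functional inequalities,
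and coupling methods.

\medskip
\noindent\textit{Initialization error.}
Absolute continuity of the endpoint and contraction of $f$-divergences were
established for the reverse diffusion in~\cite{pid}. Endpoint convergence
for every $\epsilon$ is proved in \cite[Thm.~3.1]{LZ}, and the weights for
$\epsilon=1$ are studied in \cite[Props.~3.9--3.10]{LZ}. The $L^p$ estimate
of \cite[Thm.~2.2]{LZ} is taken with respect to Lebesgue measure and diverges
as $t\to0^+$. Ours is taken with respect to the heat flow, reaches $t=0$,
and raises the exponent.

Forgetting of the initialization has been quantified in relative entropy
through logarithmic Sobolev inequalities, for general stochasticity
in~\cite{SRV} and together with score errors in~\cite{dupuis}. A weighted
total variation estimate for the reverse diffusion is given
in~\cite{strasman}. These bounds do not control the relative error of an
arbitrarily rare event. R\'enyi bounds for the standard sampler, including
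score and discretization errors, are obtained in~\cite{renyi}. We treat only
the initialization error, and determine its worst-case growth in the
R\'enyi order for each $0<\epsilon<1$.

\medskip
\noindent\textit{Hypercontractivity.}
The theory of Nelson and Gross~\cite{nelson,gross} has time-dependent
versions, including criteria for supercontractivity and
ultracontractivity~\cite{AL,CT}. The measures $u(t)$ satisfy logarithmic
Sobolev inequalities~\cite{BGMZ,CCN}, with constants that may grow
exponentially in $1/t$. Inserting these inequalities in Gross's argument
gives a contraction from $L^p$ to $L^q$ for a bounded range of
$(q-1)/(p-1)$. Rare events require the opposite regime, in which $q$ is
large and the norm exceeds one. We are not aware of an earlier determination
of the optimal constant for any $\epsilon\in(0,1)$.

\medskip
\noindent\textit{Coupling and entropy methods.}
At $\epsilon=1$, the operator $\K$ is the heat semigroup, and our upper bound
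follows by interpolation from Wang's Harnack inequality~\cite{wang}. We use
the coupling by change of measure of Arnaudon, Thalmaier and
Wang~\cite{ATW}; see also~\cite{AC}. Proving functional inequalities through
the energy of a drift is an idea we take from~\cite{lehec}, and the product
flow in Lemma~\ref{lem:entropy} is an entropic interpolation~\cite{leonard}.
The geometric input is the matrix form~\cite{hamilton} of the Li--Yau
inequality~\cite{LY}, whose trace is used in~\cite{LZ}.

For $\epsilon<1$, the resulting one-sided Lipschitz constant
$(1-\epsilon)/(2t)$ is not integrable at zero, so the usual coupling bound
diverges. We remove the divergence by realizing the same marginals at a
different noise level. The freedom to change the noise while preserving the
marginals is well known~\cite{karras}. Here it is used only inside the
proof, and its optimal choice gives the sharp constant.

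\subsection{Organization}
Section~\ref{sec:hyper} states the operator estimates, and
Section~\ref{sec:rare} their consequences for the limiting weights.
All proofs are collected in Section~\ref{sec:proofs}.
Section~\ref{sec:conclusion} lists the questions left open.

\section{Hypercontractivity of the generative Fokker--Planck equation}
\label{sec:hyper}

\subsection{The endpoint operator}
We use two results of~\cite{LZ}. First, \eqref{eq:FP} has a unique narrowly
continuous probability solution on $(0,T]$, and the evolution of densities
is contractive in $L^1$ \cite[Prop.~2.1, Rem.~2.3]{LZ}. Second, if $v_T$ is a
positive density with finite second moment and $\int v_T|\log v_T|<\infty$,
then $v(t)$ converges in $W_2$ to a law $v_0^*\ll u_0$
\cite[Thm.~3.1]{LZ}.

The quotient $h=v/u$ satisfies
\begin{equation}\label{eq:h}
 \partial_th+\epsilon\Delta h+(\epsilon-1)\langle s,\nabla h\rangle=0.
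\end{equation}
This is the Kolmogorov equation of the diffusion, in increasing time,
\begin{equation}\label{eq:Y}
 dY_t=(\epsilon-1)s(Y_t,t)\,dt+\sqrt{2\epsilon}\,dW_t.
\end{equation}
For $0<t\leq T$, set $P_{t,T}\varphi(x)=\E[\varphi(Y_T)\mid Y_t=x]$.

\begin{prop}[Endpoint operator]\label{prop:endpoint}
Let $\epsilon>0$. For every $\varphi\in L^1(u(T))$, the measures
$(P_{t,T}\varphi)u(t)$ converge narrowly, as $t\to0^+$, to a measure
$(\K\varphi)u_0$. The operator $\K$ is linear and positive, preserves
constants and integrals, and is a contraction from $L^p(u(T))$ to $L^p(u_0)$
for $1\leq p<\infty$. If $v_T=h_Tu(T)$ is a probability density, then
$v(t)=(P_{t,T}h_T)u(t)$ and $v_0^*=(\K h_T)u_0$.
\end{prop}
\begin{proof}
See Section~\ref{sec:prelim}.
\end{proof}

\subsection{The optimal \texorpdfstring{$L^p$--$L^q$}{Lp-Lq} estimate}
For $0<\epsilon\leq1$ and $1<p<q<\infty$, put
\[
 r=\frac{q-1}{p-1},\qquad
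 r_\epsilon=\frac{1+\epsilon}{1-\epsilon}\in(1,\infty],
\]
and define
\begin{equation}\label{eq:N}
 N_\epsilon(p,q)=\frac{q-1}{4q^2}\,\omega_\epsilon(r),\qquad
 \omega_\epsilon(r)=
 \begin{cases}
 \displaystyle\Bigl(\frac1{r-1}-\frac{(1-\epsilon)^2}{4\epsilon}\Bigr)^{-1},
 &1<r\leq r_\epsilon,\\[2ex]
 \displaystyle\frac{4\epsilon}{1-\epsilon^2}
 \Bigl(\frac r{r_\epsilon}\Bigr)^{1/\epsilon},&r>r_\epsilon.
 \end{cases}
\end{equation}
The two expressions agree at $r=r_\epsilon$.

\begin{thm}[Sharp hypercontractivity]\label{thm:hyper}
Let $0<\epsilon\leq1$ and $1<p<q<\infty$.
\begin{enumerate}
\item[\emph{(i)}] For every $\varphi\in L^p(u(T))$,
\begin{equation}\label{eq:hyper}
 \|\K\varphi\|_{L^q(u_0)}
 \leq\exp\Bigl(N_\epsilon(p,q)\frac{D^2}T\Bigr)\|\varphi\|_{L^p(u(T))}.
\end{equation}
\item[\emph{(ii)}] The constant is optimal. There are data measures on $\R$,
indexed by $T$, such that $D\to1$ and
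\[
 \frac T{D^2}\log\|\K\|_{L^p(u(T))\to L^q(u_0)}
 \longrightarrow N_\epsilon(p,q)\qquad\text{as }T\to0^+.
\]
\end{enumerate}
\end{thm}
\begin{proof}
Part (i) is proved in Section~\ref{sec:upper}, and part (ii) in
Section~\ref{sec:lower}.
\end{proof}

\begin{rem}[Meaning of sharpness]
The theorem identifies $N_\epsilon(p,q)$ as the supremum of
$TD^{-2}\log\|\K\|_{L^p\to L^q}$ over all data and horizons. The supremum is
the same in each dimension, because the dynamics factorize for data carried
by a line. Equality for a fixed value of $D^2/T$ is not asserted. The
extremizing data consist of an atom and a truncated exponential tail.
\end{rem}

For $\epsilon<1$, the constant grows like $q^{(1-\epsilon)/\epsilon}$ as
$q\to\infty$. For $\epsilon\geq1$, one may take $q=\infty$.

\begin{prop}[Ultracontractivity]\label{prop:ultra}
If $\epsilon\geq1$ and $1<p<\infty$, then
\[
 \|\K\varphi\|_{L^\infty(u_0)}
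 \leq\exp\Bigl(\frac{D^2}{4(p-1)T}\Bigr)\|\varphi\|_{L^p(u(T))}.
\]
\end{prop}
\begin{proof}
See Section~\ref{sec:threshold-proof}.
\end{proof}

\section{Rare events and limiting weights}\label{sec:rare}
In this section, $R>0$ is such that $|x|\leq R$ on $S$. Thus $D\leq2R$.

\subsection{Distortion of rare events}
For $0<\epsilon\leq1$ and $L\geq0$, define, with the convention $0^0=1$,
\begin{equation}\label{eq:Phi}
 \Phi(L)=(1+\epsilon)^{-(1+\epsilon)}
 \Bigl(\frac{D^2}T\Bigr)^\epsilon L^{1-\epsilon},
 \qquad
 \Theta(L)=R\sqrt{\frac{\Phi(L)}T}
 =\frac{RD^\epsilon L^{(1-\epsilon)/2}}{((1+\epsilon)T)^{(1+\epsilon)/2}}.
\end{equation}

\begin{thm}[Distortion of rare events]\label{thm:rare}
Let $0<\epsilon\leq1$, and let $A$ be a Borel set with $u_0(A)=e^{-L}>0$.
\begin{enumerate}
\item[\emph{(i)}] For every terminal density $v_T=h_Tu(T)$ and
$1<p<\infty$,
\[
 v_0^*(A)\leq u_0(A)\,\|h_T\|_{L^p(u(T))}
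 \exp\Bigl(\frac{\Phi(L)}{p-1}\Bigr).
\]
\item[\emph{(ii)}] If $v_T=G_T$, then
\[
 -\Theta(L)-\frac{R^2}{4T}\leq\log\frac{v_0^*(A)}{u_0(A)}\leq\Theta(L).
\]
\item[\emph{(iii)}] Fix $0<\epsilon<1$, $T>0$, and $0<D\leq2R$, and let
$v_T=G_T$. For every sufficiently large $L$, there are a truncated
exponential law $u_0$ on $[-R,D-R]$ and an interval $A$ with $u_0(A)=e^{-L}$
such that
\[
 \log\frac{v_0^*(A)}{u_0(A)}\geq\Theta(L)-C,
\]
where $C$ does not depend on $L$.
\end{enumerate}
\end{thm}
\begin{proof}
See Section~\ref{sec:rare-proof}.
\end{proof}

\begin{rem}[Choice of the horizon]
By (ii), a horizon of order $R^2L^{(1-\epsilon)/(1+\epsilon)}$ reproduces all
events of probability at least $e^{-L}$, $L\geq1$, within a constant factor.
Part (i) also applies to a sampler that is inexact at noise levels above $T$
and exact below $T$. One takes for $v_T$ the law that it reaches at time $T$.
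\end{rem}

\subsection{R\'enyi divergences}
For $q>1$, the R\'enyi divergence of the generated law is
\[
 \mathcal R_q(v_0^*\|u_0)=\frac q{q-1}\log\|a\|_{L^q(u_0)}.
\]
For $v_T=G_T$, data processing bounds it by $qR^2/(4T)$. Any positive amount
of noise makes the growth in $q$ sublinear.

\begin{thm}[Growth in the R\'enyi order]\label{thm:renyi}
Let $0<\epsilon<1$ and $v_T=G_T$. For every $q>1$,
\begin{equation}\label{eq:renyi}
 \mathcal R_q(v_0^*\|u_0)\leq\frac{R^2}T
 \Bigl(\frac{(1-\epsilon)q}4\Bigr)^{\frac{1-\epsilon}{1+\epsilon}}.
\end{equation}
For fixed $\epsilon,R,T$, the supremum of the left-hand side over data
supported in $[-R,R]$ differs from the right-hand side by $\mathcal O(1)$ as
$q\to\infty$.
\end{thm}
\begin{proof}
See Section~\ref{sec:rare-proof}.
\end{proof}

\subsection{The threshold \texorpdfstring{$\epsilon=1$}{epsilon=1}}

\begin{thm}[Boundedness of the weights]\label{thm:threshold}
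Let $v_T=G_T$ and $a=dv_0^*/du_0$.
\begin{enumerate}
\item[\emph{(i)}] If $\epsilon\geq1$, then
\[
 \|\log a\|_{L^\infty(u_0)}\leq\frac{RD}{2T}
 \min\Bigl\{1,\Bigl(\frac{eD^2}{8T}\Bigr)^{(\epsilon-1)/2}\Bigr\}.
\]
\item[\emph{(ii)}] There is a smooth, compactly supported, log-concave
density $u_0$ on $\R$ such that, for every $0<\epsilon<1$ and $T>0$,
\[
 \essinf_{u_0}a=0,\qquad\esssup_{u_0}a=\infty.
\]
In particular, $\K$ maps no $L^p(u(T))$ with $p<\infty$ into
$L^\infty(u_0)$.
\end{enumerate}
\end{thm}
\begin{proof}
See Section~\ref{sec:threshold-proof}.
\end{proof}

\begin{rem}[Origin of the threshold]
The weight of a data point is the mean of $h_T(Y_T)$ along \eqref{eq:Y}.
For $\epsilon>1$, the drift attracts $Y$ to the convex hull of the data.
For $\epsilon<1$, it pushes $Y$ away from the bulk of the data. A point of
probability $e^{-L}$ feels this push from a time of order $1/L$ onward, and
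can be carried to a distance of order $L^{(1-\epsilon)/2}$. Its weight is
then decided far in the tail, where $G_T$ is a poor approximation of $u(T)$
in relative terms.
\end{rem}

\section{Proofs of main results}\label{sec:proofs}

\subsection{Heat-flow estimates and the endpoint operator}\label{sec:prelim}
Let $m(x,t)$ and $\Sigma(x,t)$ be the mean and covariance of the posterior
measure $G_t(x-z)\,du_0(z)/u(x,t)$. As in \cite[Lem.~5.1]{LZ},
differentiation of the convolution gives
\begin{equation}\label{eq:m}
 s=\frac{m-x}{2t},\qquad m\in\operatorname{conv}S,\qquad
 0\preceq\nabla m=\frac\Sigma{2t}\preceq\frac{D^2}{8t}I_d.
\end{equation}
The last bound holds because a variable with values in an interval of length
$D$ has variance at most $D^2/4$. The lower bound on $\nabla m$ is the matrix
Li--Yau inequality, which we use in the form
\begin{equation}\label{eq:LY}
 \langle s(x,t)-s(x',t),x-x'\rangle\geq-\frac{|x-x'|^2}{2t}.
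\end{equation}

Fix $0<\tau<T$. On $[\tau,T]$, all spatial derivatives of $m$ are bounded,
being multiples of posterior cumulants, and $u$ has Gaussian decay. Let
$\mathcal A$ be the class of functions in $C_b^\infty(\R^d)$ with positive
infimum. Equation \eqref{eq:Y} has additive noise, so the spatial derivatives
of its flow are bounded pathwise. Consequently, if $h_T\in\mathcal A$, then
$h(t)=P_{t,T}h_T$ solves \eqref{eq:h} classically and lies in $\mathcal A$,
uniformly on $[\tau,T]$. After reversing time, the same argument applies to
\begin{equation}\label{eq:f}
 \partial_tf=\epsilon\Delta f+(1+\epsilon)\langle s,\nabla f\rangle,
 \qquad f(\tau)\in\mathcal A.
\end{equation}

For every continuous $\eta:[\tau,T]\to(0,\infty)$, the heat equation can be
written as $\partial_tu=\eta\Delta u-(\eta-1)\dive(su)$. Probability solutions
of FP equations with Lipschitz drift are unique. Hence the solution of
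\begin{equation}\label{eq:eta}
 dV_t=(\eta(t)-1)s(V_t,t)\,dt+\sqrt{2\eta(t)}\,dW_t,\qquad V_\tau\sim u(\tau),
\end{equation}
has law $u(t)$ at each time $t$.

\begin{proof}[Proof of Proposition~\ref{prop:endpoint}]
By \eqref{eq:eta} with $\eta=\epsilon$ and Jensen's inequality, $P_{t,T}$
preserves integrals and is a contraction from $L^p(u(T))$ to $L^p(u(t))$.
If $h_T\in\mathcal A$ and $\int h_Tu(T)=1$, then $(P_{t,T}h_T)u(t)$ solves
\eqref{eq:FP}. Its terminal density is positive and has finite second moment
and absolute entropy. It therefore converges narrowly to a measure that is
absolutely continuous with respect to $u_0$.

The class $\mathcal A$ is dense in the nonnegative cone of $L^p(u(T))$ for
$p<\infty$. The $L^1$ contractions extend both the convergence and the
representation of $v$ to all integrable data. Linearity, positivity,
preservation of constants and integrals, and the $L^1$ bound pass to the
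limit. Finally, testing against $C_b(\R^d)$ and using H\"older's inequality
gives
\begin{equation}\label{eq:lsc}
 \|\K\varphi\|_{L^q(u_0)}
 \leq\liminf_{\tau\to0^+}\|P_{\tau,T}\varphi\|_{L^q(u(\tau))},
 \qquad1<q<\infty.
\end{equation}
This proves the remaining contraction bounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hyper}(i)}\label{sec:upper}
Fix $0<\epsilon\leq1$ and $1<p<q<\infty$. Set
\begin{equation}\label{eq:param}
 \lambda=\frac1q,\qquad\mu=\frac1p-\frac1q,\qquad\Lambda=\lambda(1-\lambda),
 \qquad\text{so that}\qquad
 \Lambda\Bigl(\frac1\mu-\frac1{1-\lambda}\Bigr)=\frac1{r-1}.
\end{equation}
Let $h_T\in\mathcal A$, $h(t)=P_{t,T}h_T$, and $0<\tau<T$. Let $f$ solve
\eqref{eq:f} with
\[
 f(\tau)=h(\tau)^{q-1}\big/\|h(\tau)\|_{L^q(u(\tau))}^q.
\]
Define $\rho=fhu$, $\alpha=\nabla\log h$, $\gamma=\nabla\log f$, and
\[
 C_\alpha=\epsilon\int_\tau^T\!\!\int_{\R^d}|\alpha|^2\rho\,dx\,dt,\qquad
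 C_\gamma=\epsilon\int_\tau^T\!\!\int_{\R^d}|\gamma|^2\rho\,dx\,dt.
\]
The fields $\alpha$ and $\gamma$ are bounded and Lipschitz in space. We use
three lemmas. The first reduces \eqref{eq:hyper} to an entropy estimate,
the second chooses the auxiliary noise, and the third performs the coupling.

\begin{lem}[Entropy balance]\label{lem:entropy}
Each $\rho(t)$ is a probability density. For every continuous
$\eta=\eta(t)>0$,
\begin{equation}\label{eq:rho}
 \partial_t\rho=\eta\Delta\rho-\dive\bigl(\rho\,[(\eta-1)s+B]\bigr),
 \qquad B=(\eta+\epsilon)\alpha+(\eta-\epsilon)\gamma.
\end{equation}
Moreover,
\begin{equation}\label{eq:reduction}
 \log\frac{\|h(\tau)\|_{L^q(u(\tau))}}{\|h_T\|_{L^p(u(T))}}
 \leq\mu\,\KL(\rho(T)\|u(T))-(1-\lambda)C_\alpha-\lambda C_\gamma.
\end{equation}
\end{lem}
\begin{proof}
The product rule, together with \eqref{eq:h} and \eqref{eq:f}, gives
\[
 \partial_t\rho+\dive(\rho w)=0,\qquad w=-s+\epsilon(\alpha-\gamma).
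\]
Thus the mass remains one. Since $\nabla\log\rho=s+\alpha+\gamma$, adding and
subtracting $\eta\Delta\rho$ yields \eqref{eq:rho}. The same two equations
give
\begin{align*}
 \partial_t\log h+\langle w,\alpha\rangle
 &=-\epsilon\bigl(\dive\alpha+\langle s+\gamma,\alpha\rangle\bigr)
 =\epsilon|\alpha|^2-\epsilon\rho^{-1}\dive(\rho\alpha),\\
 \partial_t\log f+\langle w,\gamma\rangle
 &=\epsilon\bigl(\dive\gamma+\langle s+\alpha,\gamma\rangle\bigr)
 =-\epsilon|\gamma|^2+\epsilon\rho^{-1}\dive(\rho\gamma).
\end{align*}
Put $J(t)=\int\rho\log h$ and $H(t)=\int\rho\log(fh)=\KL(\rho(t)\|u(t))$.
Integrating against $\rho$, which has Gaussian decay, we find
\[
 J(T)-J(\tau)=C_\alpha,\qquad H(T)-H(\tau)=C_\alpha-C_\gamma.
\]
The choice of $f(\tau)$ and the Gibbs variational inequality give,
respectively,
\[
 \log\|h(\tau)\|_{L^q(u(\tau))}=J(\tau)-\frac{H(\tau)}q,\qquad
 \log\|h_T\|_{L^p(u(T))}\geq J(T)-\frac{H(T)}p.
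\]
Subtracting proves \eqref{eq:reduction}.
\end{proof}

\begin{lem}[The auxiliary noise level]\label{lem:profile}
There are $t_1\in(0,T]$, a continuous nonincreasing function
$\eta:[0,T]\to[\epsilon,1]$ equal to one on $[0,t_1]$, and a function
$\sigma\in C^1([0,T])$, positive on $[0,T)$, such that
\begin{equation}\label{eq:sigma}
 \sigma'=\frac{(1-\eta)\sigma}t
 +\frac{(\eta+\epsilon)^2}{\epsilon(1-\lambda)}
 +\frac{(\eta-\epsilon)^2}{\epsilon\lambda}-\frac{4\eta}\mu,
 \qquad\sigma(T)=0,\qquad\sigma(0)=\frac T{N_\epsilon(p,q)}.
\end{equation}
The functions $\eta$ and $\sigma/T$ are piecewise smooth and depend on
$(t,T)$ only through $t/T$. Furthermore, $\psi=\Lambda\sigma+4t/(r-1)$
satisfies
\begin{equation}\label{eq:contact}
 \frac\psi{2t}\geq\frac{\eta-\epsilon}\epsilon\quad\text{on }(0,T],
 \qquad\text{with equality on }(t_1,T].
\end{equation}
\end{lem}
\begin{proof}
The two quadratic terms in \eqref{eq:sigma} add up to
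$(\eta-\epsilon)^2/(\epsilon\Lambda)+4\eta/(1-\lambda)$. By
\eqref{eq:param}, the problem \eqref{eq:sigma} is therefore equivalent to
\begin{equation}\label{eq:psi}
 \psi'=\frac{(1-\eta)\psi}t+\frac{(\eta-\epsilon)^2}\epsilon,\qquad
 \psi(T)=\frac{4T}{r-1},\qquad\psi(0)=\frac{4T}{\omega_\epsilon(r)}.
\end{equation}
The choices below minimize the right-hand side of the equation over
$\eta\leq1$.

If $r\leq r_\epsilon$, take $t_1=T$, $\eta=1$, and
\[
 \psi(t)=\frac{4T}{r-1}-\frac{(1-\epsilon)^2}\epsilon(T-t).
\]
Then \eqref{eq:psi} holds. Since $\psi(0)>0$, the ratio $\psi/t$ is strictly
decreasing. Its final value is $4/(r-1)\geq2(1-\epsilon)/\epsilon$, which
gives \eqref{eq:contact}.

If $r>r_\epsilon$, let $t_1=T(r_\epsilon/r)^{1/\epsilon}$ and
$\chi(t)=r(t/T)^\epsilon$. Take
\[
 (\eta,\psi)=
 \begin{cases}
 \displaystyle\Bigl(1,\ \frac{(1-\epsilon^2)t_1+(1-\epsilon)^2t}\epsilon\Bigr),
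 &0\leq t\leq t_1,\\[2ex]
 \displaystyle\Bigl(\epsilon\,\frac{\chi+1}{\chi-1},\ \frac{4t}{\chi-1}\Bigr),
 &t_1\leq t\leq T.
 \end{cases}
\]
Both expressions equal $(1,2(1-\epsilon)t_1/\epsilon)$ at $t_1$. The equation
in \eqref{eq:psi} is immediate on the first interval. On the second, both of
its sides equal $4/(\chi-1)-4\epsilon\chi/(\chi-1)^2$. The boundary values
and \eqref{eq:contact} follow by substitution, and $\psi/t$ is again strictly
decreasing.

In both cases $\psi/t>4/(r-1)$ for $t<T$, so that $\sigma>0$ there.
\end{proof}

\begin{lem}[Coupling estimate]\label{lem:coupling}
With $\sigma$ as in Lemma~\ref{lem:profile},
\[
 \mu\,\KL(\rho(T)\|u(T))\leq(1-\lambda)C_\alpha+\lambda C_\gamma
 +\frac{W_2(\rho(\tau),u(\tau))^2}{\sigma(\tau)}.
\]
\end{lem}
\begin{proof}
\noindent\textbf{Step 1 (The coupled processes).}
Let $(U_\tau,V_\tau)$ be an optimal coupling of $\rho(\tau)$ and $u(\tau)$,
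and let $W$ be an independent Brownian motion. With $\eta$ from
Lemma~\ref{lem:profile} and $Z=U-V$, solve
\begin{align*}
 dU_t&=\bigl[(\eta-1)s(U_t,t)+B(U_t,t)\bigr]dt+\sqrt{2\eta}\,dW_t,\\
 dV_t&=\bigl[(\eta-1)s(V_t,t)+k_t\bigr]dt+\sqrt{2\eta}\,dW_t,
 \qquad k_t=\frac{4\eta Z_t}{\mu\sigma}.
\end{align*}
The first equation is solved on $[\tau,T]$, and $U_t\sim\rho(t)$ by
\eqref{eq:rho}. The second has Lipschitz coefficients on compact subintervals
of $[\tau,T)$.

\medskip
\noindent\textbf{Step 2 (A pathwise energy inequality).}
The noise cancels in $Z$. Since $\eta\leq1$, inequality \eqref{eq:LY} gives
\[
 \frac d{dt}\frac{|Z|^2}\sigma
 \leq\frac{2\langle Z,B\rangle}\sigma
 +\frac{|Z|^2}{\sigma^2}
 \Bigl(\frac{(1-\eta)\sigma}t-\frac{8\eta}\mu-\sigma'\Bigr).
\]
Here and below, $B,\alpha,\gamma$ are evaluated at $(U_t,t)$. By Young's
inequality,
\[
 \frac{2\langle Z,B\rangle}\sigma
 \leq\epsilon(1-\lambda)|\alpha|^2+\epsilon\lambda|\gamma|^2
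 +\frac{|Z|^2}{\sigma^2}
 \Bigl(\frac{(\eta+\epsilon)^2}{\epsilon(1-\lambda)}
 +\frac{(\eta-\epsilon)^2}{\epsilon\lambda}\Bigr).
\]
By \eqref{eq:sigma}, the total coefficient of $|Z|^2/\sigma^2$ is
$-4\eta/\mu$. Hence, for $t<T$,
\begin{equation}\label{eq:pathwise}
 \frac{|Z_t|^2}{\sigma(t)}+\mu\int_\tau^t\frac{|k|^2}{4\eta}
 \leq\frac{|Z_\tau|^2}{\sigma(\tau)}
 +\epsilon\int_\tau^t\bigl((1-\lambda)|\alpha|^2+\lambda|\gamma|^2\bigr).
\end{equation}
The right-hand side stays bounded and $\sigma(T)=0$. Thus $V$ extends
continuously to $T$, with $V_T=U_T$.

\medskip
\noindent\textbf{Step 3 (Change of measure).}
By \eqref{eq:pathwise}, $\int_\tau^T|k|^2/\eta\leq C(1+|Z_\tau|^2)$ for a
deterministic constant $C$. Novikov's criterion, applied conditionally on
$(U_\tau,V_\tau)$, shows that
\[
 \frac{d\mathbb Q}{d\mathbb P}
 =\exp\Bigl(-\int_\tau^T\frac{\langle k,dW\rangle}{\sqrt{2\eta}}
 -\int_\tau^T\frac{|k|^2}{4\eta}\,dt\Bigr)
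\]
defines a probability measure under which $(U_\tau,V_\tau)$ has the same law.
By Girsanov's theorem, $V$ solves \eqref{eq:eta} under $\mathbb Q$. Thus $V_T$
has law $u(T)$ under $\mathbb Q$ and law $\rho(T)$ under $\mathbb P$.
Consequently,
\[
 \KL(\rho(T)\|u(T))\leq\KL(\mathbb P\|\mathbb Q)
 =\E\int_\tau^T\frac{|k|^2}{4\eta}\,dt.
\]
Taking expectations in \eqref{eq:pathwise} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hyper}\emph{(i)}]
For $h_T\in\mathcal A$, Lemmas~\ref{lem:entropy} and~\ref{lem:coupling} give
\[
 \|h(\tau)\|_{L^q(u(\tau))}\leq
 \exp\Bigl(\frac{W_2(\rho(\tau),u(\tau))^2}{\sigma(\tau)}\Bigr)
 \|h_T\|_{L^p(u(T))}.
\]
We have $\rho(\tau)\leq c\,u(\tau)$ with $c=(\sup h_T/\inf h_T)^q$, and
$\int\operatorname{dist}(x,S)^2u(x,\tau)\,dx\leq2d\tau$. Since
$|x-x'|\leq D+\operatorname{dist}(x,S)+\operatorname{dist}(x',S)$,
\[
 W_2(\rho(\tau),u(\tau))\leq D+(1+\sqrt c)\sqrt{2d\tau}.
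\]
Let $\tau\to0^+$, and use \eqref{eq:lsc} and the value of $\sigma(0)$. This
proves \eqref{eq:hyper} on $\mathcal A$. The general case follows from
density and the inequality $|\K\varphi|\leq\K|\varphi|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hyper}(ii)}\label{sec:lower}
For $u_0(A)>0$, write
\[
 \ell_A(\varphi)=\frac1{u_0(A)}\int_A\K\varphi\,du_0.
\]
This functional is positive, $\ell_A(1)=1$, and
$\ell_A(h_T)=v_0^*(A)/u_0(A)$. Set $\theta=(1-\epsilon)/2$. All our examples
rest on the next lemma, which measures how far an exponential tail pushes
the process \eqref{eq:Y}.

\begin{lem}[Escape along a tail]\label{lem:escape}
Let $d=1$, $0<\epsilon\leq1$, and $b,x_0>0$. Suppose that $u_0$ has a density
on $(0,\infty)$ and that $z\mapsto e^{bz}u_0(z)$ is nonincreasing there. Let
$A=[x_0,\infty)$ have positive mass. Given a continuous
$\alpha:[0,T]\to[0,\infty)$, let $y$ solve
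\begin{equation}\label{eq:y}
 y'=(1-\epsilon)\min\Bigl\{b,\frac y{2t}\Bigr\}+2\epsilon\alpha,
 \qquad y(0)=x_0.
\end{equation}
Put $\Xi=y(T)-\sqrt{2T}\,(\epsilon^{-1}+|\mathcal N|)$, where $\mathcal N$ is
a standard normal variable.
\begin{enumerate}
\item[\emph{(i)}] If $\alpha=0$, then $\ell_A(\varphi)\geq\E\varphi(\Xi)$ for
every nonnegative nondecreasing $\varphi\in L^1(u(T))$. The inequality is
reversed for nonincreasing $\varphi$.
\item[\emph{(ii)}] In general, if $\mathbb P(\Xi\geq c)>0$, then
\[
 \log\ell_A(\mathbf1_{[c,\infty)})
 \geq-\frac{\epsilon\int_0^T\alpha^2\,dt+\log2}{\mathbb P(\Xi\geq c)}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
\noindent\textbf{Step 1 (A lower bound on the drift).}
On $(0,\infty)$, the posterior density is proportional to
$e^{bz}u_0(z)\exp(-(z-x+2bt)^2/(4t))$. Let $z_*=(x-2bt)_+$. Conditionally on
$z>z_*$, if this event has positive mass, $w=z-z_*$ has a density
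proportional to $e^{-w^2/(4t)}$ times a nonincreasing function. Its mean is
at most that of the half-normal law, hence at most $\sqrt{2t}$. Thus
$m(x,t)\leq(x-2bt)_++\sqrt{2t}$, and \eqref{eq:m} yields
\begin{equation}\label{eq:drift}
 (\epsilon-1)s(x,t)\geq\frac\theta t\bigl(\min\{x,2bt\}-\sqrt{2t}\bigr).
\end{equation}

\medskip
\noindent\textbf{Step 2 (Comparison with $y$).}
Let $Y$ solve \eqref{eq:Y} with the extra drift $2\epsilon\alpha(t)$,
starting at time $\tau>0$ from a point $x\geq y(\tau)$. Set
\[
 \xi_t=t^{-\theta}(y(t)-Y_t),\qquad
 M_t=\int_\tau^t\sqrt{2\epsilon}\,(t')^{-\theta}\,dW_{t'}.
\]
While $\xi_t>0$, we have $\min\{y,2bt\}-\min\{Y,2bt\}\leq y-Y$. By
\eqref{eq:y} and \eqref{eq:drift}, on this set of times,
\[
 d\xi_t\leq\sqrt2\,\theta\,t^{\epsilon/2-1}\,dt-dM_t.
\]
Since $\xi_\tau\leq0$, integrating from the last time at which $\xi\leq0$
gives
\[
 \xi_T\leq\frac{\sqrt{2T^\epsilon}}\epsilon+\sup_{\tau\leq t\leq T}(M_t-M_T).
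\]
By the reflection principle, the supremum has the law of
$\sqrt{2(T^\epsilon-\tau^\epsilon)}\,|\mathcal N|$. As
$\theta+\epsilon/2=1/2$, the variable $Y_T$ stochastically dominates $\Xi$.

\medskip
\noindent\textbf{Step 3 (Passage to the endpoint).}
If $\alpha=0$, Step~2 gives the inequalities of (i) with
$P_{\tau,T}\varphi(x)$ in place of $\ell_A(\varphi)$. In general, the law
$\mathbb Q$ of the controlled process has relative entropy at most
$\epsilon\int_0^T\alpha^2$ with respect to the law $\mathbb P_x$ of
\eqref{eq:Y}. For every event $E$, data processing gives
\[
 \KL(\mathbb Q\|\mathbb P_x)\geq\mathbb Q(E)\log\frac1{\mathbb P_x(E)}-\log2.
\]
With $E=\{Y_T\geq c\}$, this is the bound in (ii) for
$P_{\tau,T}\mathbf1_{[c,\infty)}(x)$. All these bounds are uniform in $\tau$
and $x\geq y(\tau)$. Finally, $y(\tau)\to x_0$ and $u_0(\{x_0\})=0$, so
Proposition~\ref{prop:endpoint} gives
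\[
 \ell_A(\varphi)=\lim_{\tau\to0^+}
 \frac{\int_{y(\tau)}^\infty(P_{\tau,T}\varphi)\,u(\tau)\,dx}
 {\int_{y(\tau)}^\infty u(\tau)\,dx}.\qedhere
\]
\end{proof}

When $\alpha=0$, the solution of \eqref{eq:y} is affine up to the time
$x_0/((1+\epsilon)b)$ and proportional to $t^\theta$ afterwards. If this time
is at most $T$, then
\begin{equation}\label{eq:free}
 y(T)=2(1+\epsilon)^{-(1+\epsilon)/2}\,x_0^\epsilon\,(bx_0T)^\theta.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:hyper}\emph{(ii)}]
We construct a deterministic path that saturates the coupling estimate, and
then data for which Lemma~\ref{lem:escape} follows this path.

\medskip
\noindent\textbf{Step 1 (The extremal path).}
Take $\eta,\sigma,\psi$ from Lemma~\ref{lem:profile}. Let $\zeta>0$ solve
$\zeta'=-(1-\eta)\zeta/(2t)$ with $\zeta(0)=1/\sigma(0)$. In this proof,
$\alpha$ and $\gamma$ denote functions of time alone:
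\[
 \alpha=\frac{(\eta+\epsilon)\zeta}{\epsilon(1-\lambda)},\qquad
 \gamma=\frac{(\eta-\epsilon)\zeta}{\epsilon\lambda},\qquad
 g=\alpha+\gamma,\qquad y=\zeta\Bigl(\sigma+\frac{4t}\mu\Bigr),\qquad b=g(0).
\]
The function $g$ is nonincreasing and equals $b$ on $[0,t_1]$. By
\eqref{eq:param},
\[
 \frac y{2t}-g=\frac\zeta\Lambda
 \Bigl(\frac\psi{2t}-\frac{\eta-\epsilon}\epsilon\Bigr).
\]
Thus \eqref{eq:contact} implies
\[
 g=\min\Bigl\{b,\frac y{2t}\Bigr\},\qquad
 (1-\eta)(y-2tg)=0,\qquad g'(y-2tg)=0\quad\text{a.e.}
\]
Differentiating $y$ and using \eqref{eq:sigma}, we obtain
\[
 y'=\frac{(1-\eta)y}{2t}+(\eta+\epsilon)\alpha+(\eta-\epsilon)\gamma
 =(1-\epsilon)g+2\epsilon\alpha.
\]
Hence $y$ solves \eqref{eq:y} with $x_0=1$.

\medskip
\noindent\textbf{Step 2 (Its value).}
Put
\[
 H=\frac{y(T)^2}{4T},\qquad L_0=T\Bigl(\frac{y(T)}{2T}-b\Bigr)_+^2,\qquad
 c_\alpha=\epsilon\int_0^T\alpha^2,\qquad c_\gamma=\epsilon\int_0^T\gamma^2.
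\]
The function $F=gy-tg^2$ satisfies $F(0)=b$, $F(T)=H-L_0$, and
$F'=gy'-g^2=\epsilon(\alpha^2-\gamma^2)$. Therefore
$b+L_0=H-c_\alpha+c_\gamma$. Next, \eqref{eq:sigma} and
$(t\zeta^2)'=\eta\zeta^2$ give
\[
 \Bigl(\sigma\zeta^2+\frac{4t\zeta^2}\mu\Bigr)'
 =\epsilon(1-\lambda)\alpha^2+\epsilon\lambda\gamma^2.
\]
The differentiated expression equals $1/\sigma(0)$ at zero and $\mu H$ at
$T$. Combining the two identities yields
\begin{equation}\label{eq:value}
 \frac Hp-c_\alpha-\frac{b+L_0}q
 =\mu H-(1-\lambda)c_\alpha-\lambda c_\gamma
 =\frac1{\sigma(0)}=\frac{N_\epsilon(p,q)}T.
\end{equation}
By scaling, $y(T)>1$ is independent of $T$, while $b,L_0,H,c_\alpha$ are
constant multiples of $1/T$.

\medskip
\noindent\textbf{Step 3 (The extremizing data).}
Let $D=1+1/b$, and let $u_0$ be the probability measure proportional to
\[
 \delta_0+e^{-L_0-bz}\mathbf1_{(0,D)}(z)\,dz.
\]
The normalizing constant lies in $[1,1+1/b]$. Hence $A=[1,\infty)$ has mass
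at least $e^{-L_0-b-1}/(b+1)$. Take $c=y(T)-T^{1/4}$ and
$\varphi=\mathbf1_{[c,\infty)}$. As $T\to0^+$, we have
$\mathbb P(\Xi\geq c)\to1$. H\"older's inequality and
Lemma~\ref{lem:escape}(ii) give
\[
 \log\|\K\varphi\|_{L^q(u_0)}
 \geq\frac{\log u_0(A)}q+\log\ell_A(\varphi)
 \geq-\frac{b+L_0}q-c_\alpha-o(1/T).
\]
For small $T$, we have $D<c<y(T)$. The definition of $L_0$ implies
\[
 L_0+bz+\frac{(c-z)^2}{4T}\geq\frac{c^2}{4T},\qquad z\geq0.
\]
The Gaussian tail bound then gives $\int\varphi\,u(T)\leq(1+D)e^{-c^2/(4T)}$,
that is,
\[
 \log\|\varphi\|_{L^p(u(T))}\leq-\frac Hp+o(1/T).
\]
By \eqref{eq:value}, $T\log\|\K\|_{L^p\to L^q}\geq N_\epsilon(p,q)-o(1)$.
Since $D\to1$, part (i) supplies the matching upper bound.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:rare} and~\ref{thm:renyi}}
\label{sec:rare-proof}
We first simplify \eqref{eq:hyper} for $0<\epsilon<1$. On $(1,r_\epsilon]$,
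the function $\omega_\epsilon$ is proportional to $(r-1)/(r_\epsilon^2-r)$,
and
\[
 \frac{r\omega_\epsilon'(r)}{\omega_\epsilon(r)}
 =\frac{r_\epsilon^2-1}{r_\epsilon^2+1-r-r_\epsilon^2/r}
 \geq\frac{r_\epsilon+1}{r_\epsilon-1}=\frac1\epsilon.
\]
Thus the second expression in \eqref{eq:N} bounds $\omega_\epsilon$ for all
$r>1$. If $q\leq p$, then $\K$ is a contraction from $L^p$ to $L^q$. Hence,
for \emph{all} $p,q\in(1,\infty)$,
\begin{equation}\label{eq:simple}
 \log\|\K\|_{L^p\to L^q}
 \leq\frac{q-1}{q^2}\,\frac{\epsilon\,\nu^{1/\epsilon}}{1-\epsilon^2}\,
 \frac{D^2}T,\qquad\nu=\frac{q-1}{(p-1)r_\epsilon}.
\end{equation}

We also record two facts about $h_T=G_T/u(T)$. For $\beta\notin[0,1]$,
\begin{equation}\label{eq:gauss}
 \nabla\log h_T=-\frac{m(\cdot,T)}{2T},\qquad
 \int_{\R^d}h_T^\beta\,u(T)\,dx\leq\exp\Bigl(\frac{\beta(\beta-1)R^2}{4T}\Bigr).
\end{equation}
The first follows from \eqref{eq:m}. For the second, use the convexity of
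$w\mapsto w^{1-\beta}$ and the identity
$\int G_T^\beta\,G_T(\cdot-z)^{1-\beta}=\exp(\beta(\beta-1)|z|^2/(4T))$.

\begin{proof}[Proof of Theorem~\ref{thm:rare}]
\noindent\textbf{Step 1 (General initialization).}
We prove, for every nonnegative $\varphi\in L^p(u(T))$,
\begin{equation}\label{eq:ell}
 \ell_A(\varphi)\leq e^{\Phi(L)/(p-1)}\|\varphi\|_{L^p(u(T))}.
\end{equation}
H\"older's inequality gives
$\ell_A(\varphi)\leq e^{L/q}\|\K\varphi\|_{L^q(u_0)}$. If $\epsilon=1$, it
suffices to let $q\to\infty$ in \eqref{eq:hyper}. If $\epsilon<1$, apply
\eqref{eq:simple}, and bound both $1/q$ and $(q-1)/q^2$ by $1/(q-1)$. The
resulting exponent is
\[
 \frac1{p-1}\Bigl[(1-\epsilon)\frac L{(1+\epsilon)\nu}
 +\epsilon\,\frac{D^2\nu^{(1-\epsilon)/\epsilon}}{(1+\epsilon)^2T}\Bigr].
\]
As $q$ varies, $\nu$ ranges over $(0,\infty)$. By the weighted
arithmetic--geometric mean inequality and its equality case, the infimum of
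the bracket is $\Phi(L)$. This proves \eqref{eq:ell} and (i).

\medskip
\noindent\textbf{Step 2 (Gaussian initialization).}
By \eqref{eq:gauss} and \eqref{eq:ell},
\[
 \log\ell_A(h_T)\leq\inf_{p>1}
 \Bigl[\frac{(p-1)R^2}{4T}+\frac{\Phi(L)}{p-1}\Bigr]=\Theta(L).
\]
For $k>0$, Jensen's inequality gives
$\ell_A(h_T)^{-k/p}\leq\ell_A(h_T^{-k/p})$. Apply \eqref{eq:ell} to
$h_T^{-k/p}$, use \eqref{eq:gauss} with $\beta=-k$, and let $p\to\infty$.
We obtain
\[
 -\log\ell_A(h_T)\leq\frac{(k+1)R^2}{4T}+\frac{\Phi(L)}k.
\]
The infimum over $k$ is $R^2/(4T)+\Theta(L)$, which proves (ii).

\medskip
\noindent\textbf{Step 3 (Sharpness).}
Let $u_0$ have density proportional to $e^{-bz}$ on $[-R,D-R]$, and take
$A=[D-R-1/b,\infty)$. Then $L=bD+\mathcal O(1)$ as $b\to\infty$. Since $L$ is
continuous in $b$, it takes every large value. Translate by $R$ and apply
Lemma~\ref{lem:escape}(i) with $x_0=D-1/b$. By \eqref{eq:free},
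\[
 \frac{R\,y(T)}{2T}=\Theta(L)+o(1).
\]
In the original coordinates, put $c=y(T)-R-\sqrt{2T}(\epsilon^{-1}+1)$, which
is positive for large $b$. The lemma gives
$\ell_A(\mathbf1_{[c,\infty)})\geq\mathbb P(|\mathcal N|\leq1)>2/3$. Since
$\K$ preserves integrals,
\[
 \ell_A(\mathbf1_{(b^{3/4},\infty)})
 \leq\exp\Bigl(L-\frac{(b^{3/4}-R)^2}{4T}\Bigr)\longrightarrow0.
\]
Thus $\ell_A(\mathbf1_{[c,b^{3/4}]})\geq1/2$ for large $b$. Under $u_0$, the
variable $z+R$ is stochastically dominated by an exponential variable of rate
$b$. For $0\leq x\leq b^{3/4}$ and large $b$, it follows that
\[
 \frac1{h_T(x)}=\int e^{\frac{xz}{2T}-\frac{z^2}{4T}}\,du_0(z)
 \leq\frac{e^{-Rx/(2T)}}{1-x/(2Tb)}\leq2e^{-Rx/(2T)}.
\]
Therefore $\ell_A(h_T)\geq\frac14e^{Rc/(2T)}$, which proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:renyi}]
Fix $q$ and put $\kappa=(1-\epsilon)q/4$. For $\nu>0$, choose $p$ by
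$p-1=(q-1)/(r_\epsilon\nu)$. From \eqref{eq:simple}, \eqref{eq:gauss}, and
$D\leq2R$, we get
\[
 \mathcal R_q(v_0^*\|u_0)\leq\frac{R^2}T
 \Bigl[\frac1{1+\epsilon}\,\frac\kappa\nu
 +\frac\epsilon{1+\epsilon}\,\frac{\nu^{1/\epsilon}}\kappa\Bigr].
\]
The choice $\nu=\kappa^{2\epsilon/(1+\epsilon)}$ gives \eqref{eq:renyi}.

Conversely, for the data of Theorem~\ref{thm:rare}(iii) with $D=2R$,
\[
 \mathcal R_q(v_0^*\|u_0)\geq\log\|a\|_{L^q(u_0)}
 \geq\log\ell_A(h_T)-\frac Lq\geq\Theta(L)-\frac Lq-C.
\]
The function $\Theta(L)-L/q$ is maximal when $L=q\theta\,\Theta(L)$. This
value of $L$ tends to infinity with $q$, and the maximum is exactly the
right-hand side of \eqref{eq:renyi}.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:ultra} and
Theorem~\ref{thm:threshold}}\label{sec:threshold-proof}
For $\epsilon\geq1$, put $\vartheta=(\epsilon-1)/2$. The drift in
\eqref{eq:Y} is then $\vartheta(m-x)/t$. Let $S_\delta$ be the open
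$\delta$-neighborhood of $S$, and write $D'=D+3\delta$.

\begin{proof}[Proof of Proposition~\ref{prop:ultra}]
Define $z(t)=D'(1-(t/T)^{(1+\epsilon)/2})$ and
$\kappa(t)=\epsilon(D'-z(t))/t$. Then
\[
 z'=\frac{\vartheta(D'-z)}t-\kappa,\qquad
 \int_0^T\frac{\kappa^2}{4\epsilon}\,dt=\frac{D'^2}{4T}.
\]
Take $\tau$ so small that $z(\tau)\geq D+2\delta$, and let
$x,x'\in S_\delta$. Start $Y$ from $x$ at time $\tau$. Start $Y'$ from $x'$,
with the same noise and the extra drift $k=\kappa Z/z$, where $Z=Y-Y'$.
By \eqref{eq:m}, for almost every $t<T$,
\[
 |Z|'\leq\frac{\vartheta(D'-|Z|)}t-\frac{\kappa|Z|}z.
\]
Comparison gives $|Z|\leq z$. Hence $|k|\leq\kappa$ and $Y_T'=Y_T$.

The Girsanov density $M$ that removes $k$ satisfies
$\log\E M^{p'}\leq p'(p'-1)D'^2/(4T)$, where $p'=p/(p-1)$. For
$\varphi\geq0$, H\"older's inequality gives
\[
 P_{\tau,T}\varphi(x')=\E[M\varphi(Y_T)]
 \leq\exp\Bigl(\frac{D'^2}{4(p-1)T}\Bigr)
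 \bigl(P_{\tau,T}\varphi^p(x)\bigr)^{1/p}.
\]
Averaging the $p$th power over $x\in S_\delta$ against $u(\tau)$, we find
\[
 \sup_{S_\delta}P_{\tau,T}\varphi
 \leq\exp\Bigl(\frac{D'^2}{4(p-1)T}\Bigr)
 \frac{\|\varphi\|_{L^p(u(T))}}{u(\tau)(S_\delta)^{1/p}}.
\]
Test against nonnegative functions in $C_c(S_\delta)$ and let $\tau\to0^+$.
Letting $\delta\to0^+$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
\noindent\textbf{Step 1 (The case $\epsilon\geq1$).}
Run two copies of \eqref{eq:Y} with the same noise, starting from
$x,x'\in S_\delta$ at a small time $\tau$. We may assume $D>0$. By
\eqref{eq:m}, their difference satisfies
\[
 |Z|'\leq\frac\vartheta t
 \Bigl(\min\Bigl\{D,\frac{t_0}t|Z|\Bigr\}-|Z|\Bigr),\qquad t_0=\frac{D^2}8.
\]
The first bound in the minimum gives $|Z|\leq D'$ throughout. If $T\geq t_0$,
integrating the second over $[t_0,T]$ gives
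$|Z_T|\leq D'(et_0/T)^\vartheta$. By \eqref{eq:gauss}, $\log h_T$ is
Lipschitz with constant $R/(2T)$. Therefore
\[
 P_{\tau,T}h_T(x)\leq e^\Omega P_{\tau,T}h_T(x'),\qquad
 \Omega=\frac{RD'}{2T}\min\{1,(et_0/T)^\vartheta\}.
\]
Test in each variable against nonnegative functions in $C_c(S_\delta)$ and
let $\tau\to0^+$. This gives $\esssup a\leq e^\Omega\essinf a$. Since
$\int a\,du_0=1$, part (i) follows on letting $\delta\to0^+$.

\medskip
\noindent\textbf{Step 2 (The case $\epsilon<1$).}
Let $u_0$ be proportional to $e^{-V}\mathbf1_{(-3,-1)}$, where
\[
 V(z)=\exp\Bigl(\frac1{1-(z+2)^2}\Bigr).
\]
This density is smooth and log-concave. For $0<\delta\leq1/4$, we have
$V'\geq b:=e^{1/(4\delta)}$ on $[-1-2\delta,-1)$. Move the origin to
$-1-2\delta$ and apply Lemma~\ref{lem:escape}(i) with $x_0=\delta$. By
\eqref{eq:free}, $y(T)\to\infty$ as $\delta\to0^+$, because $\theta>0$. The
density is symmetric about $-2$, so the same argument applies at the left
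edge after reflection.

By \eqref{eq:gauss}, $1/(2T)\leq(\log h_T)'\leq3/(2T)$. Thus $h_T$ increases
from zero to infinity, with at most exponential growth. The two inequalities
of Lemma~\ref{lem:escape}(i) yield
\begin{align*}
 \ell_{[-1-\delta,-1]}(h_T)&\geq\E\,h_T(-1-2\delta+\Xi)\longrightarrow\infty,\\
 \ell_{[-3,-3+\delta]}(h_T)&\leq\E\,h_T(-3+2\delta-\Xi)\longrightarrow0,
\end{align*}
by Fatou's lemma and dominated convergence, respectively. The left-hand sides
are averages of $a$. Finally, $h_T\in L^p(u(T))$ for every $p<\infty$ by
\eqref{eq:gauss}. This proves (ii).
\end{proof}

\section{Conclusions and perspectives}\label{sec:conclusion}
Any positive amount of sampling noise turns a finite $p$th moment of the
terminal density ratio, $p>1$, into finite moments of all orders for the
limiting weight. For $\epsilon\leq1$, Theorem~\ref{thm:hyper} gives the best
constant in this gain. It leads to the exact worst-case inflation of rare
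events under Gaussian initialization. The uniform recovery of the weights
found in~\cite{LZ} persists for all $\epsilon\geq1$ and fails in general for
$0<\epsilon<1$.

We have not determined the optimal constants for $\epsilon>1$, where the
drift changes sign and \eqref{eq:LY} no longer bounds its expansion. Nor do
we claim that the constant in the lower bound of Theorem~\ref{thm:rare}(ii)
is optimal. It also remains to characterize the data measures whose weights
stay bounded when $\epsilon<1$, and to find which score errors and
discretizations at small times preserve the exponents obtained here.

\begin{thebibliography}{99}

\bibitem{AC} J.~M. Altschuler and S.~Chewi,
\emph{Shifted composition I: Harnack and reverse transport inequalities},
arXiv:2311.14520.

\bibitem{AL} L.~Angiuli and L.~Lorenzi,
\emph{On improvement of summability properties in nonautonomous Kolmogorov
equations}, arXiv:1207.1293.

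\bibitem{ATW} M.~Arnaudon, A.~Thalmaier, and F.-Y. Wang,
\emph{Harnack inequality and heat kernel estimates on manifolds with
curvature unbounded below}, Bull. Sci. Math. \textbf{130} (2006), 223--233.

\bibitem{BGMZ} J.-B. Bardet, N.~Gozlan, F.~Malrieu, and P.-A. Zitt,
\emph{Functional inequalities for Gaussian convolutions of compactly
supported measures: explicit bounds and dimension dependence},
Bernoulli \textbf{24} (2018), 333--353.

\bibitem{CCN} H.-B. Chen, S.~Chewi, and J.~Niles-Weed,
\emph{Dimension-free log-Sobolev inequalities for mixture distributions},
J. Funct. Anal. \textbf{281} (2021), 109236.

\bibitem{CT} L.-J. Cheng and A.~Thalmaier,
\emph{Evolution systems of measures and semigroup properties on evolving
manifolds}, arXiv:1708.04951.

\bibitem{dupuis} B.~Dupuis, T.~Farghly, M.~Haddouche, A.~Durmus, and
U.~Simsekli, \emph{Tightening the score matching gap for diffusion models},
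arXiv:2607.04442.

\bibitem{gross} L.~Gross, \emph{Logarithmic Sobolev inequalities},
Amer. J. Math. \textbf{97} (1975), 1061--1083.

\bibitem{hamilton} R.~S. Hamilton,
\emph{A matrix Harnack estimate for the heat equation},
Comm. Anal. Geom. \textbf{1} (1993), 113--126.

\bibitem{karras} T.~Karras, M.~Aittala, T.~Aila, and S.~Laine,
\emph{Elucidating the design space of diffusion-based generative models},
NeurIPS, 2022.

\bibitem{lehec} J.~Lehec,
\emph{Representation formula for the entropy and functional inequalities},
Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{49} (2013), 885--899.

\bibitem{leonard} C.~L\'eonard,
\emph{A survey of the Schr\"odinger problem and some of its connections with
optimal transport}, Discrete Contin. Dyn. Syst. \textbf{34} (2014),
1533--1574.

\bibitem{LY} P.~Li and S.-T. Yau,
\emph{On the parabolic kernel of the Schr\"odinger operator},
Acta Math. \textbf{156} (1986), 153--201.

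\bibitem{LZ} K.~Liu and E.~Zuazua,
\emph{A PDE perspective on generative diffusion models},
arXiv:2511.05940, revised version.

\bibitem{renyi} W.~Liu, S.~Mazuelas, G.~Yu, R.~Liao, L.~Wang, and Y.~Shen,
\emph{Convergence of denoising diffusion probabilistic models: a R\'enyi
divergence perspective}, arXiv:2610.24984.

\bibitem{nelson} E.~Nelson, \emph{The free Markoff field},
J. Funct. Anal. \textbf{12} (1973), 211--227.

\bibitem{pid} J.~Pidstrigach,
\emph{Score-based generative models detect manifolds}, NeurIPS, 2022.

\bibitem{SRV} B.~P. Schaeffer, R.~M.~S. Rosa, and G.~Valle,
\emph{The effect of stochasticity in score-based diffusion sampling: a KL
divergence analysis}, arXiv:2506.11378.

\bibitem{song} Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon,
and B.~Poole, \emph{Score-based generative modeling through stochastic
differential equations}, ICLR, 2021.

\bibitem{strasman} S.~Strasman, G.~Cardoso, S.~Le Corff, V.~Lemaire, and
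A.~Ocello, \emph{On forgetting and stability of score-based generative
models}, arXiv:2601.21868.

\bibitem{wang} F.-Y. Wang,
\emph{Logarithmic Sobolev inequalities on noncompact Riemannian manifolds},
Probab. Theory Related Fields \textbf{109} (1997), 417--424.

\end{thebibliography}
\end{document}
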